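# Autocorrelation Time and Learning Complexity for Temporal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Does temporal dependence help or hinder learning once the effective sample size $N_{\rm eff}$ is held fixed? We answer this question for efficient learning of $L$-Lipschitz temporal networks with context length $q$ from one $n$-dimensional Gaussian AR(1) sequence with autocorrelation time $\tau$. The governing quantity is
$$K=\frac{\min(q,\tau)^2}{\tau}\cdot\frac{L^2}{\epsilon^2}.$$
We give an agnostic algorithm that reaches excess risk $\epsilon$ with running time and $N_{\rm eff}$ of order $n^{O(K+\log(1/\epsilon))}$. For sufficiently large $L$ and first-layer rank, we prove a matching low-degree lower bound $n^{\Omega(K)}$. The constants in both exponents are universal. Dependence therefore changes the *exponent* of learning, and not monotonically: it hinders when $1\ll\tau\ll q^2$, is worst at $\tau\asymp q$, and helps when $\tau\gg q^2$. For fixed $q$ and polynomially growing $L$ and $\tau$, we locate the threshold for polynomial-time learning at $\tau=L^2$, assuming the worst-case hardness of lattice problems.

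## 1 Introduction

Temporal Convolutional Networks (TCNs) are trained on windows cut from a dependent sequence. Gahtan and Bronstein [1] argue that dependence strengths should be compared at equal effective sample size. For an AR(1) process this is $N_{\rm eff}=N/\tau$, where $\tau=(1+\rho)/(1-\rho)$. Under that protocol they observe that stronger dependence can improve generalization, and they suggest that TCNs exploit temporal regularities. Two gaps separate this observation from a theory.

**Gap 1: Mixing bounds do not decide whether dependence helps.** Blocking converts a sequence into fewer, nearly independent examples. It measures how much information dependence removes, but not what an algorithm can do with the correlations.

**Gap 2: Known benefits of dependence concern memoryless targets.** Random walks make some hard classes easy [6–8], because two nearby states form a symmetric noisy pair. A temporal network reads a whole window. Two windows do not form a symmetric pair, and a filter of length two can cancel the dependence entirely.

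**Our approach: measuring the exponent of learning.** We fix the hypothesis class and the marginal law of each observation, and ask which power of the dimension $n$ an efficient learner needs. We make three contributions.

1. **An algorithm that exploits dependence between windows.** Its exponent is $O(K+\log(1/\epsilon))$, for networks of any depth. It extrapolates analytically from the observed law of two windows to a symmetric law that never occurs in the data.
2. **A matching lower bound.** We embed an i.i.d. problem of exponent $\Omega(K)$ exactly into a dependent sequence in which every overlapping window is labelled.
3. **A law for fair comparison.** Dependence multiplies the i.i.d. exponent by $\Theta(\min(q,\tau)^2/\tau)$. Both help and harm survive the matching of $N_{\rm eff}$.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the main theorem, Section 5 applies it to fair comparison, and Section 6 concludes. Full proofs are in the appendix.

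## 2 Related Work

**Generalization under dependence.** Blocking bounds [1–3] reduce a mixing sequence to independent samples. Later work shows that i.i.d. rates can persist under slow mixing [4, 5]. These results are statistical, whereas the effect studied here is computational.

**Dependence as a resource.** Random walks on the hypercube permit efficient learning of DNF formulas [6] and juntas [7], recently by SGD [8]. Dynamics also help in learning Markov random fields [9]. The idea of extracting influences from correlated pairs comes from [6]. In [6–8] the label depends on one state of a reversible chain, which corresponds to $q=1$. Our subject is $q\ge2$.

**Multi-index models.** The closest algorithm is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [10]. It uses *queries* to estimate an influence matrix and then regresses on the leading eigenspace. We follow this outline without queries. We enlarge the subspace iteratively, as in [11, 12]. Differentiating a Gaussian expectation in its covariance goes back to Price [13].

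**Lower bounds for i.i.d. data.** Hiding a direction by matching Gaussian moments is due to [14]. The method gives lower bounds for agnostic learning [15] and single-index models [16]. We use it in the low-degree framework [17]. Hardness of periodic neurons [19] follows from continuous learning with errors (CLWE) [18].

The new ingredients here are the extrapolation in Section 4.2 and the gated embedding in Section 4.4.

## 3 Preliminaries

**Learning from one sequence.** Let $n\ge2$ and $0\le\rho<1$. The inputs are
$$z_1\sim\mathcal N(0,I_n),\qquad z_t=\rho z_{t-1}+\sqrt{1-\rho^2}\,\eta_t\quad(2\le t\le N),$$
with independent innovations $\eta_t\sim\mathcal N(0,I_n)$. The windows are $x_t=(z_{t-q+1},\dots,z_t)$ for $q\le t\le N$. Put $\tau=(1+\rho)/(1-\rho)$, $N_{\rm eff}=N/\tau$ and $\bar q=\min(q,\tau)$. We use
$$\frac1\tau\le1-\rho\le\frac2\tau,\qquad\frac1\tau\le1-\rho^2\le\frac4\tau.\tag{1}$$

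**Assumption 3.1 (Bounded responses).** Given the inputs, the labels $y_t\in[-1,1]$ are independent, and the law of $y_t$ is a fixed function of $x_t$.

The regression function $f(x)=\mathbb E[y_t\mid x_t=x]$ is otherwise arbitrary. The risk is $\mathcal L(g)=\mathbb E(g(x_t)-y_t)^2$. We write $\|\cdot\|$ for the $L^2$ norm of a function, the Euclidean norm of a vector or tensor, and the operator norm of a matrix. The constants $c,C$ are positive and universal.

The learner knows the parameters and has random access to the sequence. Time counts real arithmetic, elementary functions and symmetric eigendecompositions.

**Model class.** A function of the window *depends only on* a subspace $U\subseteq\mathbb R^n$ if it is a function of $(P_Uz_{t-q+1},\dots,P_Uz_t)$. Let $\mathcal G=\mathcal G_{q,r,L}$ consist of the functions that are $L$-Lipschitz in Frobenius norm and depend only on some subspace of dimension at most $r$. Throughout, $L\ge1$, $0<\epsilon\le1/2$, and
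$$K=\bar q^{\,2}L^2/(\tau\epsilon^2).$$

**Remark 3.2 (Relation to TCNs).** Consider a scalar-output TCN from [1] with depth $D$, kernel size $p$, norm budget $R$ and $C_1$ first-layer channels. It belongs to $\mathcal G$ with $r=pC_1$ and $L=p^{D/2}R$, since a convolution has operator norm at most $\sqrt p\,\|W\|_{2,1}$.

Conversely, each $g\in\mathcal G$ is an $L^2$ limit of functions $\min_i\{g(x^i)+L\max_j\langle v^j,x-x^i\rangle\}$, with finitely many points $x^i$ and unit vectors $v^j$ in $\mathbb R^q\otimes U$. Thus $\mathcal G$ is the closure of the $L$-Lipschitz ReLU TCNs, with biases, whose first-layer filter taps span at most $r$ dimensions.

**Hermite expansions.** We use the following standard facts [20]. A square-integrable function $f$ of a standard Gaussian vector corresponds to symmetric tensors $(f_d)_{d\ge0}$ with $\sum_d\|f_d\|^2=\|f\|^2$. If $\xi,\xi'$ are jointly Gaussian standard vectors with $\mathbb E\,\xi\xi'^\top=\mathbf A$, then
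$$\mathbb E f(\xi)f(\xi')=Q(\mathbf A):=\sum_{d\ge0}\langle f_d,\mathbf A^{\otimes d}f_d\rangle.\tag{2}$$
The series is holomorphic on complex matrices with $\|\mathbf A\|<1$. For real $\mathbf A$ with $\|\mathbf A\|<1$, let $\Sigma_{\mathbf A}$ and $p_{\mathbf A}$ be the covariance and density of $(\xi,\xi')$.

**Low-degree tests.** Under the null law $\mathbb P_0$, the labels are independent fair signs, independent of the inputs. Every predictor then has risk at least $1$. If an alternative has $\inf_{\mathcal G}\mathcal L\le1-2\epsilon$, a learner with excess risk $\epsilon$ distinguishes it from $\mathbb P_0$: clip the output and validate on $O(\epsilon^{-2})$ fresh windows.

For a mixture $\mathbb P_1$ of such alternatives, define
$$\mathrm{Adv}_\Delta=\sup_\Psi\frac{\mathbb E_1\Psi-\mathbb E_0\Psi}{\sqrt{\mathrm{Var}_0\Psi}}.$$
The supremum is over polynomials of degree at most $\Delta$ in the inputs, whose coefficients may depend arbitrarily on the labels.

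## 4 Dependence-Aware Learning Complexity

### 4.1 Slow and fast coordinates

Whiten a window backwards:
$$\xi_{t,1}=z_t,\qquad\xi_{t,i}=\frac{z_{t-i+1}-\rho z_{t-i+2}}{\sqrt{1-\rho^2}}\quad(2\le i\le q).$$
Then $\xi_t$ is standard Gaussian in $\mathbb R^q\otimes\mathbb R^n$, and we regard functions of $x_t$ as functions of $\xi_t$. Call $\xi_{t,1}$ *slow* and the other components *fast*. Set
$$k=\lceil128\,\bar qL^2/\epsilon^2\rceil,\qquad k'=\lfloor512K\rfloor.$$
Let $\Pi_W$ be the orthogonal projection onto polynomials that depend only on $W$, have slow degree at most $k$, and have fast degree at most $k'$.

**Lemma 4.1 (Two degree scales).** *If $g$ is $L$-Lipschitz and depends only on $W$, then $\|g-\Pi_Wg\|\le\epsilon/8$.*

The proof, in Appendix A.1, bounds the two gradients separately. The task is now to keep the slow degree $k$ out of the exponent of $n$.

### 4.2 From lagged windows to a symmetric pair

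Define
$$s=128q+\lfloor\tau/k\rfloor,\quad\alpha=\rho^s,\quad\kappa=1-\alpha,\quad\sigma=1-\kappa/2,\quad T=\lceil1/\kappa\rceil,$$
$$\omega=8^{-\kappa k-k'},\qquad\theta=\frac{\epsilon\omega}{32r},\qquad J=\Big\lceil\log_2\frac{256}{\epsilon\omega}\Big\rceil.$$
By (1), $\frac12\min(1,s/\tau)\le\kappa\le\min(1,2s/\tau)\le256\bar q/\tau+2/k$. Hence
$$\kappa\ge\frac1{2k},\qquad sT\le C(q+\tau),\qquad\omega^{-1}\le Ce^{CK},\qquad J\le C\big(K+\log\tfrac1\epsilon\big).\tag{3}$$

Write $\mathbb E\,\xi_t\xi_{t+s}^\top=A_0\otimes I_n$. The matrix $A_0$ is generally not symmetric, so the terms of (2) can cancel. We would prefer the positive matrix
$$A_1=\mathrm{diag}\big(\alpha+\tfrac\kappa8,\tfrac18,\dots,\tfrac18\big).$$
Join the two by the complex line $A(\zeta)=A_0+\zeta(A_1-A_0)$.

**Lemma 4.2 (A disc of contractions).** *Windows at lag $(j+1)s$ have cross-covariance $\alpha^jA_0\otimes I_n$, with $0^0=1$. Moreover, $\|A(\zeta)\|\le\sigma$ for all complex $|\zeta|\le2$.*

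**Proof sketch (full proof in Appendix A.2).** The Markov property leaves only one nonzero row in $A_0$. Since $s\ge128q$, the off-diagonal part of that row has squared norm at most $\kappa/64$.

Given a subspace $V$ of directions already found, put
$$\mathbf A_j(\zeta)=A_1\otimes P_V+\alpha^jA(\zeta)\otimes P_{V^\perp}.$$
Define a symmetric matrix $M(\zeta)$ on $V^\perp$ by requiring, for each symmetric $S$ on $V^\perp$,
$$\mathrm{tr}(M(\zeta)S)=\frac1T\sum_{j=0}^{T-1}\frac{d}{d\chi}\Big|_{\chi=0}Q\big(\mathbf A_j(\zeta)+\chi\,I_q\otimes S\big).\tag{4}$$
Let $M_V$ be the Taylor polynomial of $M(\zeta)$ of order $J$ at $0$, evaluated at $\zeta=1$. It is real and symmetric.

**Lemma 4.3 (The matrix finds missing directions).**

*(i) If $W\supseteq V$ and $S=P_W-P_V$, then*
$$\mathrm{tr}(M_VS)\ge\frac\omega4\big(\|\Pi_Wf\|^2-\|\Pi_Vf\|^2\big)-4\cdot2^{-J}.$$

*(ii) There is a matrix $H\succeq0$, independent of $V$, with $\mathrm{tr}H\le4k$ and*
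$$|u^\top M_Vv|\le2\|H^{1/2}u\|\,\|H^{1/2}v\|\qquad(u,v\in V^\perp).$$
*If $f$ depends only on $U$, then $\mathrm{rank}\,H\le\dim U$.*

**Proof sketch (full proof in Appendix A.3).** Differentiation multiplies a component by its degree outside $V$, and the average over lags compensates for this factor. As a result, (4) is bounded by $4\|S\|$ on the disc, whatever the value of $k$. At $\zeta=1$ all terms are nonnegative for $S\succeq0$. Cauchy's estimate controls the truncation.

**Lemma 4.4 (Estimation).** *For real symmetric $S$ on $V^\perp$ with $\|S\|\le1$, a block of $sT+q$ consecutive inputs, with the labels of its windows, gives an unbiased estimate of $\mathrm{tr}(M_VS)$. The estimate takes time $T\,\mathrm{poly}(qn,J)$ and has second moment at most*
$$8\,(4k)^{q\dim V}(200kqn)^{2J+2}.$$

**Proof sketch (full proof in Appendix A.4).** Use exact importance weights on $V$ and their Taylor truncation on $V^\perp$.

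### 4.3 Growing the subspace

The algorithm has a tolerance $\delta$ and a cap $m$.

1. Start with $V=\{0\}$.
2. From fresh blocks, estimate $M_V$ by a symmetric matrix $\widehat M$ on $V^\perp$, to operator-norm error $\delta$.
3. If $\widehat M$ has an eigenvalue above $\theta$ and $\dim V<m$, add a corresponding unit eigenvector to $V$ and return to Step 2.
4. Estimate the Hermite coefficients of $\Pi_Vf$ from fresh blocks, and output the resulting polynomial $\hat f$.

In general we take $\delta=\theta/2$ and $m=\lfloor16k/\theta\rfloor$. If $f$ is known to depend only on some $r$-dimensional subspace, we take $\delta=\frac\theta4(\theta/(9k))^r$ and $m=r$.

**Lemma 4.5 (Termination).** *In either case, if every estimate is within $\delta$, the final $V$ satisfies*
$$\|\Pi_{U+V}f\|^2-\|\Pi_Vf\|^2\le\epsilon/4\qquad\text{whenever }\dim U\le r.$$

**Proof sketch (full proof in Appendix A.5).** Each new direction uses up part of the trace, or of the rank, of $H$. Once no large eigenvalue remains, Lemma 4.3(i) applies.

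### 4.4 From i.i.d. samples to a dependent sequence

For the lower bound we assume, with a sufficiently large universal $C_0$,
$$r\ge q\ge2,\qquad\epsilon\le2^{-10},\qquad L^2/\epsilon^2\ge C_0\,\tau\log(2\bar q).\tag{5}$$

**Lemma 4.6 (Gated embedding).** *There is a universal $c_1>0$ with the following property. Assume (5) and $1\le n'\le n/q$. Let $h:\mathbb R\to[-1,1]$ have Gaussian norm $\|h\|\ge1/4$ and Lipschitz constant at most $c_1\sqrt K$. For each unit $w\in\mathbb R^{n'}$ there is a function $f_w$ of the window, with values in $[-1,1]$, such that:*

*(i) The function $2^{10}\epsilon f_w$ belongs to $\mathcal G$. It has risk at most $1-2\epsilon$ under $\pm1$ labels with regression function $f_w$.*

*(ii) Let $(X_t,Y_t)_{t\le N}$ be i.i.d., with $X_t\sim\mathcal N(0,I_{n'})$, $Y_t\in\{\pm1\}$ and $\mathbb E[Y_t\mid X_t]=h(\langle w,X_t\rangle)$. A polynomial-time randomized map, not depending on $w$ or $h$, turns these pairs into an AR(1) sequence satisfying Assumption 3.1 with regression function $f_w$. If the $Y_t$ are instead independent fair signs, its output has law $\mathbb P_0$.*

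**Proof sketch (full proof in Appendix A.6).** A smooth, unit-variance combination of about $\bar q$ innovations is only $O(\sqrt\tau/\bar q)$-Lipschitz in the window. We store one $X_t$ in each such combination. Overlapping windows would ordinarily share these combinations and reveal $w$. Lipschitz gates prevent this by routing nearby windows to different groups of coordinates.

**Lemma 4.7 (A hard link).** *For each integer $k_*\ge1$ there is a $6\sqrt{k_*}$-Lipschitz function $h:\mathbb R\to[-1,1]$ with $\|h\|\ge1/4$ that is orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree below $k_*$.*

The proof, in Appendix A.7, makes a small correction to a cosine.

### 4.5 Main bound

**Theorem 4.8 (The exponent of learning under dependence).** *Let $K=\min(q,\tau)^2L^2/(\tau\epsilon^2)$.*

*(a) Under Assumption 3.1, the algorithm returns $\hat f$ with*
$$\mathcal L(\hat f)\le\inf_{g\in\mathcal G_{q,r,L}}\mathcal L(g)+\epsilon$$
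*with probability at least $0.9$. Its running time and the required $N_{\rm eff}$ are at most*
$$\Lambda(q,r,L,\epsilon)\;n^{C(K+\log(1/\epsilon))},$$
*where $\Lambda$ depends on neither $n$ nor $\rho$.*

*(b) If $f$ is known to depend only on some $r$-dimensional subspace, both are at most*
$$(nqL/\epsilon)^{C(K+\log(1/\epsilon))}\,(qrL/\epsilon)^{Cqr}\,e^{CrK}.$$

*(c) Assume (5) and $n\ge(2q)^4$. There is a mixture $\mathbb P_1$ of laws satisfying Assumption 3.1, each with $\inf_{\mathcal G}\mathcal L\le1-2\epsilon$, such that*
$$\mathrm{Adv}_\Delta^2\le\exp\big(\tau N_{\rm eff}\,n^{-cK}\big)-1\qquad\text{for all }\Delta\le n^{1/4}.$$

**Proof sketch (full proof in Appendix A.8).** For (a) and (b), run the algorithm on well-separated blocks and combine Lemmas 4.1, 4.4 and 4.5. For (c), insert the link of Lemma 4.7 into Lemma 4.6.

**Remark 4.9 (Nature of the bound).** Under (5) and $K\ge\log(1/\epsilon)$, the exponents in (a) and (c) agree up to a universal factor, simultaneously in $q,\tau,L$ and $\epsilon$. Part (c) is unconditional but concerns polynomial tests. The reduction in Lemma 4.6 applies to all algorithms.

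## 5 Consequences for Fair Comparison

For independent inputs, $K=L^2/\epsilon^2$. Dependence multiplies this by $\Phi(\rho)=\min(q,\tau)^2/\tau$.

| Autocorrelation time | Factor $\Phi$ | Effect relative to i.i.d. inputs |
|---|---|---|
| $1\ll\tau\le q$ | $\tau$ | harder, increasingly so |
| $q\le\tau\ll q^2$ | $q^2/\tau$ | harder, decreasingly so |
| $\tau\gg q^2$ | $q^2/\tau$ | easier |

**Corollary 5.1 (Separation at matched $N_{\rm eff}$).** *There is a universal $C_*$ with the following property. Fix $r\ge q\ge2$, $\epsilon\le2^{-10}$, and $\rho,\rho'$ with $\Phi(\rho')\ge C_*\Phi(\rho)$. For every sufficiently large $L$ there is an $a$ such that, at $N_{\rm eff}=n^a$ and as $n\to\infty$:*

- *under $\rho$, the class $\mathcal G$ is agnostically learned in time $n^a$;*
- *under $\rho'$, the testing problem of Theorem 4.8(c) has $\mathrm{Adv}_{n^{1/4}}\to0$.*

*Proof.* Take $L$ so large that (5) holds for $\rho'$ and $K(\rho)\ge\log(1/\epsilon)$. With the constants of Theorem 4.8, choose $a=3CK(\rho)$ and $C_*=4C/c$. ∎

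Either of $\rho,\rho'$ can be the larger. For growing $L$ we also obtain a threshold against all efficient algorithms.

**Corollary 5.2 (Polynomial-time threshold).** *Fix $r\ge q\ge2$, $\epsilon=2^{-10}$ and $a,b>0$. Let $L=n^a$ and $\tau=n^b$, and suppose $f\in\mathcal G$.*

- *If $b\ge2a$, learning is possible with polynomial time and polynomial $N_{\rm eff}$.*
- *If $b<2a$, such a learner, with an efficiently evaluable output, would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors.*

*Proof.* The first claim is Theorem 4.8(b) with $K=O(1)$.

For the second, the main theorem of [18] gives the stated quantum algorithm from any efficient solver of decision CLWE in dimension $n'$, provided $\gamma\ge2\sqrt{n'}$, $\beta\in(0,1)$ and $\gamma/\beta$ is polynomial. Take $\gamma=2\sqrt{n'}$ and $\beta=(2\pi)^{-1/2}$. After rescaling, the problem is to distinguish i.i.d. pairs $(X,\vartheta)$ with
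$$X\sim\mathcal N(0,I_{n'}),\qquad\vartheta=\sqrt{8\pi n'}\langle w,X\rangle+\mathcal N(0,1)\pmod{2\pi}$$
from pairs in which $\vartheta$ is uniform and independent of $X$. Here $w$ is a hidden unit vector.

Following the use of cosines in [19], draw a sign $Y$ with mean $\cos\vartheta$. The link is $h(u)=e^{-1/2}\cos(\sqrt{8\pi n'}\,u)$, and $\|h\|\ge1/4$. Choose $n'=\lfloor n^{a'}\rfloor$ with $0<a'<\min(1,2a-b)$. For large $n$, Lemma 4.6 applies. Learning followed by validation then solves CLWE. ∎

**Remark 5.3 (Normalization).** We hold the marginal variance fixed as $\rho$ varies. Holding the innovation variance fixed instead multiplies $L^2$ by $\Theta(\tau)$, so the factor $\Phi$ becomes $\Theta(\min(q,\tau)^2)$. A fair comparison must therefore specify the input scale and context length as well as $N_{\rm eff}$.

## 6 Conclusion

Matching $N_{\rm eff}$ corrects the sample size by a factor $\tau$. For temporal networks, dependence also changes the power of the dimension that efficient learning requires, by a factor of order $\min(q,\tau)^2/\tau$. Whether it helps is decided by comparing the autocorrelation time with the square of the context length.

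**Limitations.** The inputs are isotropic Gaussian AR(1) with known $\rho$. The label is a response driven by the window, since forecasting the input itself is a linear problem. The result is high-dimensional and does not claim to explain the scalar experiments of [1] or the behavior of gradient training. The constants are large. Outside (5), we do not determine the optimal dependence on $q$.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4.1

Inverting the whitening gives
$$z_{t-j+1}=\rho^{j-1}\xi_{t,1}+\sqrt{1-\rho^2}\sum_{i=2}^j\rho^{j-i}\xi_{t,i}.$$
By (1), the map from the slow coordinates to the window has squared norm $\sum_{j<q}\rho^{2j}\le\bar q$. The map from the fast coordinates has norm at most $\sqrt{1-\rho^2}\sum_{j<q}\rho^j\le2\bar q/\sqrt\tau$. Thus, almost everywhere,
$$\|\nabla_{\rm slow}g\|^2\le\bar qL^2,\qquad\|\nabla_{\rm fast}g\|^2\le4K\epsilon^2.$$
The expectations of these quantities are the sums of squared Hermite coefficients of $g$, weighted by slow and fast degree respectively. Therefore
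$$\|g-\Pi_Wg\|^2\le\frac{\bar qL^2}{k}+\frac{4K\epsilon^2}{k'+1}\le\frac{\epsilon^2}{64}.\qquad∎$$

### A.2 Proof of Lemma 4.2

The fast components of $\xi_t$ are uncorrelated with every $z_{t'}$ for $t'\ge t$. The earliest input in a window is $\sum_iv_i\xi_{t,i}$, where $v$ is a unit vector with $v_1=\rho^{q-1}$. For a lag $s'\ge q$, the difference $z_t-\rho^{s'-q+1}z_{t+s'-q+1}$ is uncorrelated with $x_{t+s'}$. Hence
$$\mathbb E\,\xi_t\xi_{t+s'}^\top=\rho^{s'-q+1}e_1v^\top\otimes I_n.$$
This proves the first claim.

It also gives $A_0=\alpha e_1e_1^\top+e_1u^\top$ with $u\perp e_1$. The successive decrements of $\rho^{2i}$ are nonincreasing, so
$$\|u\|^2=\rho^{2(s-q+1)}-\rho^{2s}\le\frac{q-1}{s}(1-\rho^{2s})\le\frac\kappa{64}.$$
In block form,
$$A(\zeta)=\begin{pmatrix}\alpha+\zeta\kappa/8&(1-\zeta)u^\top\\0&(\zeta/8)I\end{pmatrix}.$$
For $|\zeta|\le2$, its norm is at most that of $Z=\begin{pmatrix}a&b\\0&1/4\end{pmatrix}$, where $a=1-3\kappa/4$ and $b=3\sqrt\kappa/8$.

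The first diagonal entry of $\sigma^2I-Z^\top Z$ is $\sigma^2-a^2\ge3\kappa/16>0$. Since $\sigma\ge1/2$, its determinant is
$$\sigma^2\Big[(\sigma^2-a^2)\Big(1-\frac1{16\sigma^2}\Big)-b^2\Big]\ge\sigma^2\Big[\frac{3\kappa}{16}\cdot\frac34-\frac{9\kappa}{64}\Big]=0.$$
Thus $\|Z\|\le\sigma$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: Expansion.** Project the first $a$ slots of $f_{a+b}$ onto $\mathbb R^q\otimes V$ and the remaining $b$ slots onto $\mathbb R^q\otimes V^\perp$. Multiply by $\binom{a+b}{a}^{1/2}$ and call the result $f_{a,b}$. By symmetry, $\sum_{a,b}\|f_{a,b}\|^2=\|f\|^2\le1$, and for block-diagonal matrices
$$Q(X\oplus Y)=\sum_{a,b}\langle f_{a,b},(X^{\otimes a}\otimes Y^{\otimes b})f_{a,b}\rangle.$$
Put $X=A_1\otimes P_V$ and $Y_\zeta=A(\zeta)\otimes P_{V^\perp}$. Then (4) becomes
$$\mathrm{tr}(M(\zeta)S)=\sum_{a\ge0,\,b\ge1}\pi_b\big\langle f_{a,b},\big(X^{\otimes a}\otimes(I_q\otimes S)\otimes Y_\zeta^{\otimes(b-1)}\big)f_{a,b}\big\rangle,\tag{6}$$
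where $\pi_b=\frac bT\sum_{j<T}\alpha^{j(b-1)}$.

**Step 2: The weights.** We claim that
$$\pi_b\ge\tfrac14,\qquad\pi_b\,\sigma^{b-1}\le4.\tag{7}$$
We have $\kappa/2\le1/T\le\kappa$ and $\alpha\le e^{-\kappa}$. Using $b\kappa\ge1-\alpha^b$,
$$\pi_b\ge\tfrac12(1-\alpha^b)\sum_{j<T}\alpha^{jb}=\tfrac12(1-\alpha^{Tb})\ge\tfrac12(1-e^{-1})\ge\tfrac14.$$
Also $\pi_1=1$, and for $b\ge2$,
$$\pi_b\le b\kappa\Big(1+\frac1{\kappa(b-1)}\Big)\le b\kappa+2.$$
Since $b\sigma^{b-1}\le\sum_{i\ge0}\sigma^i=2/\kappa$, (7) follows.

**Step 3: Extrapolation.** By Lemma 4.2, $M(\zeta)$ is holomorphic near the disc $|\zeta|\le2$. By (6) and (7), $|\mathrm{tr}(M(\zeta)S)|\le4\|S\|$ there. Its $l$-th Taylor coefficient therefore has modulus at most $4\|S\|2^{-l}$, and
$$|\mathrm{tr}((M(1)-M_V)S)|\le4\|S\|\,2^{-J}.\tag{8}$$

**Step 4: Positivity.** Let $S=P_W-P_V$. Both $I_q\otimes S$ and $Y_1$ dominate $A_1\otimes S\succeq0$. Tensor products preserve the order of positive semidefinite matrices. So (6) and (7) give
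$$\mathrm{tr}(M(1)S)\ge\tfrac14\big[Q(A_1\otimes P_W)-Q(A_1\otimes P_V)\big].$$
Choose an orthonormal basis of $\mathbb R^n$ adapted to $V\subseteq W$. The bracket is a sum over the Hermite basis functions that depend only on $W$ but not only on $V$. A term of slow degree $d$ and fast degree $d'$ contributes its squared coefficient times $(\alpha+\kappa/8)^d8^{-d'}$.

The weighted AM–GM inequality gives $\alpha+\kappa/8\ge8^{-\kappa}$. Terms with $d\le k$ and $d'\le k'$ therefore have weight at least $\omega$, and all other terms are nonnegative. Together with (8), this proves (i).

**Step 5: Influence.** Let $f_d[u]$ be the contraction of $f_d$ with $u\in\mathbb R^n$ in the $\mathbb R^n$ factor of its first slot. Define $H$ by
$$u^\top Hu=\sum_{d\ge1}d\,\sigma^{d-1}\|f_d[u]\|^2.$$
Then $\mathrm{tr}H=\sum_dd\sigma^{d-1}\|f_d\|^2\le2/\kappa\le4k$. If $f$ depends only on $U$, then $H$ vanishes on $U^\perp$.

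For $\|\mathbf A\|\le\sigma$, the derivative of $Q$ at $\mathbf A$ in the direction $I_q\otimes uv^\top$ is
$$\sum_{d\ge1}d\,\big\langle f_d[u],(I_q\otimes\mathbf A^{\otimes(d-1)})f_d[v]\big\rangle.$$
By Cauchy–Schwarz, its modulus is at most $\|H^{1/2}u\|\|H^{1/2}v\|$. Taking $S=(uv^\top+vu^\top)/2$ in (4) gives the same bound for $|u^\top M(\zeta)v|$ on the disc. Cauchy's estimate and $\sum_l2^{-l}\le2$ prove (ii). ∎

### A.4 Proof of Lemma 4.4

Fix $0\le j<T$. Let $(\xi,y)$ be the first labelled window of the block, and let $(\xi',y')$ be the window $(j+1)s$ steps later. Define
$$\mathcal R_j(\zeta,\chi)=\frac{p_{\mathbf A_j(\zeta)+\chi I_q\otimes S}(\xi,\xi')}{p_{\alpha^jA_0\otimes I_n}(\xi,\xi')},\qquad\mathcal W_j=\sum_{l=0}^J[\zeta^l\chi]\,\mathcal R_j,$$
where brackets extract Taylor coefficients at the origin. The estimate is the average of $yy'\mathcal W_j$ over $j$. Truncated power-series arithmetic on matrices of size $2qn$ computes each $\mathcal W_j$ in polynomial time.

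The ratio $\mathcal R_j$ is a product of a factor on $V$ and a factor on $V^\perp$. They are independent under the sampling law.

**The factor on $V$.** This factor does not involve $\zeta$ or $\chi$. Put $A=\alpha^jA_0$. For each coordinate of $V$, Gaussian integration gives the second moment
$$\int\frac{p_{A_1}^2}{p_A}=\frac{\det\Sigma_A}{\sqrt{\det\Sigma_{A_1}\det\Sigma_{2A-A_1}}}.$$
The integral converges because $2A-A_1=\alpha^jA(-1)-(1-\alpha^j)A(1)$ has norm at most $\sigma$.

Any real $q\times q$ matrix $Z$ with $\|Z\|\le\sigma$ has $\det\Sigma_Z=\det(I-ZZ^\top)\in[(\kappa/2)^q,1]$. The whole factor thus has second moment at most $(2/\kappa)^{q\dim V}\le(4k)^{q\dim V}$.

**The factor on $V^\perp$.** Let $d=q\dim V^\perp\ge1$ and $\varrho=\kappa/(100qn)$. The sampling covariance $\Sigma$ has size $2d$ and satisfies $\Sigma\succeq(\kappa/2)I$. For complex $|\zeta|,|\chi|\le\varrho$, it is perturbed by a matrix of norm at most $3\varrho$. Conjugating that perturbation by $\Sigma^{-1/2}$ gives a matrix $E$ with $\|E\|\le1/(16d)$.

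Let $G\sim\mathcal N(0,I_{2d})$ be the whitened pair. The factor satisfies
$$\Big|\det(I+E)^{-1/2}\exp\big(\tfrac12G^\top(I-(I+E)^{-1})G\big)\Big|\le\tfrac{16}{15}\,e^{\|G\|^2/(30d)}.$$
This envelope has second moment $(16/15)^2(1-2/(15d))^{-d}<2$. By Cauchy's estimate, the required sum of coefficients is at most $2\varrho^{-J-1}$ times the envelope. Since $\varrho^{-1}\le200kqn$, the stated moment bound holds for each $j$. It holds for the average by convexity.

**Unbiasedness.** By Assumption 3.1 and (2), for small real $\zeta,\chi$,
$$\mathbb E[yy'\mathcal R_j(\zeta,\chi)]=Q(\mathbf A_j(\zeta)+\chi I_q\otimes S).$$
The envelope lets us extract Taylor coefficients under the expectation. Comparing with (4) finishes the proof. ∎

### A.5 Proof of Lemma 4.5

We first show that, even without the cap, at most $m$ successive rounds find an eigenvalue above $\theta$. The corresponding eigenvectors $v_1,v_2,\dots$ are orthonormal.

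In the general case, Lemma 4.3(ii) gives $2v_j^\top Hv_j\ge\theta-\delta=\theta/2$. There are therefore at most $4\,\mathrm{tr}H/\theta\le16k/\theta$ such vectors.

Now suppose that $\mathrm{rank}\,H\le r$ and that $r+1$ vectors are found. Some unit vector $\sum_{i\le r+1}c_iv_i$ lies in $\ker H$. Put $u_j=\sum_{i\ge j}c_iv_i$ and $s_j=\sum_{i\le j}|c_i|$. The vector $u_j$ is orthogonal to the subspace used in round $j$, and
$$\|H^{1/2}u_j\|=\Big\|H^{1/2}\sum_{i<j}c_iv_i\Big\|\le\sqrt{4k}\,s_{j-1}.$$
The eigenvector equation and Lemma 4.3(ii) give
$$\theta|c_j|\le|u_j^\top\widehat Mv_j|\le8k\,s_{j-1}+\delta.$$
Thus $s_j\le(9k/\theta)s_{j-1}+\delta/\theta$, and $s_{r+1}\le2(9k/\theta)^r\delta/\theta=1/2$. This contradicts $\sum_ic_i^2=1$.

In both cases the algorithm ends with $\widehat M\preceq\theta I$. For $\dim U\le r$, the projection $S=P_{U+V}-P_V$ has rank at most $r$. Lemma 4.3(i) yields
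$$\frac\omega4\big(\|\Pi_{U+V}f\|^2-\|\Pi_Vf\|^2\big)\le\frac32r\theta+4\cdot2^{-J}\le\frac{\epsilon\omega}{16}.\qquad∎$$

### A.6 Proof of Lemma 4.6

Let $\ell=\min(\lfloor q/2\rfloor,\lfloor\tau\rfloor)$, so that $\bar q/3\le\ell\le\bar q$. Reserve the first $\ell$ input coordinates for gates. Also reserve $\ell$ further disjoint groups of $n'$ coordinates each. This is possible because $\ell+\ell n'\le qn'\le n$.

Write $\eta_{t,j}$ for the innovation in gate coordinate $j$, and $\eta_t^{(j)}\in\mathbb R^{n'}$ for the innovation in group $j$. The window $x_t$ determines $\eta_{t-\ell+1},\dots,\eta_t$.

**Step 1: Gates.** Let $\bar F$ be the standard Gaussian tail. Choose $b_0$ with $\bar F(b_0)=1/(4\ell)$, and set $\mu=4(b_0+2)\le C\sqrt{\log(2\ell)}$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$. Hence
$$\bar F(b_0+1/\mu)\ge\frac1{8\ell},\qquad\bar F(b_0-1/\mu)\le\frac3{8\ell}.$$
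For $j\le\ell$, let $\Gamma_j(x_t)$ be the following quantity, clipped to $[0,1]$:
$$\mu\min\big\{\eta_{t,j}-b_0;\ \ b_0-\eta_{t,j'}\ (j'\le\ell,\ j'\ne j);\ \ b_0-\eta_{t-i,j}\ (0<i<\ell)\big\}.$$
Call $(t,j)$ *active* if $\Gamma_j(x_t)>0$. The gates have four properties.

- At most one $j$ is active at each time.
- Two active times for the same $j$ are at least $\ell$ apart.
- By independence and a union bound, $\mathbb P(\Gamma_j=1)\ge\frac1{8\ell}\big(1-2\ell\cdot\frac3{8\ell}\big)=\frac1{32\ell}$.
- Each $\Gamma_j$ is $\mu\sqrt\tau$-Lipschitz, since an innovation coordinate has Lipschitz constant $\sqrt{(1+\rho^2)/(1-\rho^2)}\le\sqrt\tau$.

**Step 2: Smooth filters.** Let $a_i\propto\sin(\pi i/(\ell+1))$ for $0\le i\le\ell+1$, with $\sum_ia_i^2=1$. Then $\sum_i(a_i-a_{i-1})^2=4\sin^2(\pi/(2\ell+2))\le\pi^2/\ell^2$. Define
$$\bar\eta_t^{(j)}=\sum_{i=1}^\ell a_i\,\eta^{(j)}_{t-i+1}\sim\mathcal N(0,I_{n'}).$$
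In terms of the raw inputs, this filter has coefficients $(a_i-\rho a_{i-1})/\sqrt{1-\rho^2}$. By (1) and $\ell\le\tau$, its Lipschitz constant is at most
$$\sqrt\tau\,(\pi/\ell+1-\rho)\le6\sqrt\tau/\ell.$$

**Step 3: The target.** Set
$$f_w(x_t)=\sum_{j=1}^\ell\Gamma_j(x_t)\,h\big(\langle w,\bar\eta_t^{(j)}\rangle\big).$$
At most one term is nonzero, so $|f_w|\le1$. The function depends only on the $\ell$ gate coordinates and one direction in each group, a total of $2\ell\le r$ dimensions.

A difference $f_w(x)-f_w(x')$ involves at most two indices $j$. With $\lambda=2^{10}\epsilon\le1$, it follows that
$$\mathrm{Lip}(\lambda f_w)\le2^{11}\epsilon\sqrt\tau\,\big(\mu+18c_1\sqrt K/\bar q\big)\le L,$$
provided $C_0$ is large and $c_1$ is small.

The gates are independent of the groups, so $\|f_w\|^2\ge\|h\|^2/32\ge2^{-9}$. Therefore
$$\mathcal L(\lambda f_w)=1-(2\lambda-\lambda^2)\|f_w\|^2\le1-2\epsilon.$$
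This proves (i).

**Step 4: Simulation.** Draw $z_1$ and all innovations independently. The gate coordinates determine the active pairs. For each active $(t,j)$, make the simultaneous replacements
$$\eta^{(j)}_{t-i+1}\ \leftarrow\ \eta^{(j)}_{t-i+1}+a_i\big(X_t-\bar\eta^{(j)}_t\big),\qquad1\le i\le\ell.$$
Different active pairs affect disjoint innovations and use different $X_t$. Each replacement exchanges one orthogonal Gaussian component for an independent copy. The innovations thus remain independent and standard, and now $\bar\eta_t^{(j)}=X_t$.

Run the AR(1) recursion. If $(t,j)$ is active, set $y_t=Y_t$ with probability $\Gamma_j(x_t)$. In every other case use a fresh fair sign. Given the inputs, the labels are independent with means $f_w(x_t)$. If the $Y_t$ are independent fair signs, so are the $y_t$. ∎

### A.7 Proof of Lemma 4.7

Let $\varphi(u)=\cos(\gamma u)$ with $\gamma^2=100k_*$, and let $\Pi$ project onto polynomials of degree below $k_*$. The $d$-th squared Hermite coefficient of $\varphi$ is at most $e^{-\gamma^2}\gamma^{2d}/d!$. Hence $\|\Pi\varphi\|^2\le2^{k_*}e^{-\gamma^2/2}$.

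On the range of $\Pi$, consider the self-adjoint map $P\mapsto\Pi(Pe^{-u^2/2})$. If $\|P\|=1$, the Hermite recurrence gives $\|uP\|\le2\sqrt{k_*}$. Jensen's inequality, for the Gaussian measure weighted by $P^2$, then gives
$$\mathbb E[P^2e^{-u^2/2}]\ge e^{-2k_*}.$$
So there is a polynomial $P$ of degree below $k_*$, with $\|P\|\le e^{2k_*}\|\Pi\varphi\|\le e^{-22k_*}$, such that $\psi=Pe^{-u^2/2}$ satisfies $\Pi\psi=\Pi\varphi$.

Cramér's inequality [21] bounds each orthonormal Hermite polynomial in absolute value by $2e^{u^2/4}$. Together with $\|P'\|\le\sqrt{k_*}\|P\|$, it yields $|\psi|,|\psi'|\le4k_*\|P\|\le1/10$. Since $\|\varphi\|^2\ge1/2$, the function $h=(\varphi-\psi)/2$ has all the stated properties. ∎

### A.8 Proof of Theorem 4.8

**Parts (a) and (b).** First suppose that the blocks are independent. Let $\mathsf V=8(4k)^{qm}(200kqn)^{2J+2}$. In each round use
$$B_1=\lceil100(m+1)n^2\mathsf V/\delta^2\rceil$$
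blocks, and apply Lemma 4.4 to each entry of $M_V$ in an orthonormal basis of $V^\perp$. Conditionally on earlier rounds, $\mathbb E\|\widehat M-M_V\|_F^2\le n^2\mathsf V/B_1$. There are at most $m+1$ rounds, so all estimates are within $\delta$ with probability at least $0.99$.

The range of $\Pi_V$ has dimension at most $(k+k'+1)^{qm}$. For each of its Hermite basis functions $\phi$, we have $\mathbb E[y\phi]=\langle f,\phi\rangle$ and $\mathbb E[y^2\phi^2]\le1$. Average $y\phi$ over one window from each of
$$B_2=\lceil200(k+k'+1)^{qm}/\epsilon\rceil$$
further blocks. Then $\|\hat f-\Pi_Vf\|^2\le\epsilon/2$ with probability at least $0.99$.

Assume both events hold. Let $g\in\mathcal G$ depend only on $U$, where $\dim U\le r$, and put $W=U+V$. Lemma 4.1 and $\|f\|\le1$ give
$$\mathcal L(g)=\mathbb Ey^2-2\langle f,g\rangle+\|g\|^2\ge\mathbb Ey^2-\|\Pi_Wf\|^2-\epsilon/4.$$
On the other hand,
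$$\mathcal L(\hat f)=\mathbb Ey^2-\|\Pi_Vf\|^2+\|\hat f-\Pi_Vf\|^2.$$
Lemma 4.5 now gives $\mathcal L(\hat f)\le\mathcal L(g)+\epsilon$.

It remains to take the $B=(m+1)B_1+B_2$ blocks from one sequence. The mutual information between $z_t$ and $z_{t+d}$ is $-\frac n2\log(1-\rho^{2d})$. By the Markov property and Pinsker's inequality, the input process has mixing coefficients $\beta(d)\le\sqrt n\,e^{-d/\tau}$ for $d\ge\tau$.

Separate the blocks by $d=\lceil\tau\log(100B\sqrt n)\rceil$. By the blocking lemma [1, 2], their joint law is within $B\beta(d)\le0.01$ of the product law in total variation. Generating labels within blocks cannot increase this distance. The success probability is therefore at least $0.97$.

By (3), the required length satisfies $N_{\rm eff}\le CBq\log(Bn)$. The running time is polynomial in $B$. Since $K\le qL^2/\epsilon^2$, the quantities $k,k',J,m$ and $1/\delta$ are bounded in terms of $q,r,L,\epsilon$. The power of $n$ in $B$ is $2J+4$, which proves (a).

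For (b), substitute $m=r$, $k\le129qL^2/\epsilon^2$, $k'\le4k$ and $1/\delta\le(kr/\epsilon)^{Cr}e^{CrK}$.

**Part (c).** Let $k_*=\lfloor c_1^2K/36\rfloor$. For large $C_0$, condition (5) gives $k_*\ge c_1^2K/72\ge1$. Take $h$ from Lemma 4.7 and $n'=\lfloor n/q\rfloor\ge n^{3/4}$. Let $\mathbb P_1$ be the mixture of the laws in Lemma 4.6, with $w$ uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. Its likelihood ratio with respect to $\mathbb P_0$ is
$$\mathsf L=\mathbb E_w\prod_t\big(1+y_tf_w(x_t)\big).$$

Enlarge the space of tests by allowing arbitrary dependence on the gate coordinates. Then $1+\mathrm{Adv}_\Delta^2$ is at most the squared norm of the projection of $\mathsf L$ onto this larger space.

Condition on the gate coordinates. The vectors $\bar\eta_t^{(j)}$ belonging to active pairs are independent standard Gaussians, linear in the remaining inputs. Expand the product over sets $I$ of active times, and expand each copy of $h$ in Hermite polynomials, with coefficients $\hat h(d)$. Different sets are orthogonal because of the labels. Different vectors of Hermite degrees are also orthogonal. The projection keeps exactly the terms of total degree at most $\Delta$.

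Since the gates lie in $[0,1]$, the conditional squared norm is at most
$$\sum_I\ \sum_{\substack{d_t\ge k_*\ (t\in I)\\ \sum_td_t\le\Delta}}\ \prod_{t\in I}\hat h(d_t)^2\ \mathbb E\langle w,w'\rangle^{\sum_td_t},$$
where $w'$ is an independent copy of $w$. Comparison with Gaussian moments gives $0\le\mathbb E\langle w,w'\rangle^d\le(d/n')^{d/2}\le n^{-d/4}$ for $1\le d\le\Delta$. As $\sum_d\hat h(d)^2\le1$, we conclude that
$$1+\mathrm{Adv}_\Delta^2\le\sum_In^{-k_*|I|/4}\le\exp\big(Nn^{-k_*/4}\big).$$
Substituting $N=\tau N_{\rm eff}$ and $k_*\ge c_1^2K/72$ proves (c). ∎
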